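# Local Minima of Hybrid Visual Servoing at Large Weights: Trapping Facets and a Depth-Free Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid visual servoing uses a weighted pose term to remove the local minima of the image error. We ask whether a larger weight is always safer, and show that it is not. We study the smooth hybrid cost for $n\ge3$ points, without occlusion. Under an explicit nondegeneracy assumption, the spurious minima at large weights are attached to exactly those facets of the target's convex hull that pass a projection test. Each such facet that is not parallel to the desired image plane carries one minimum. There are at most $2n-5$ such facets, and this number is attained. A sufficiently small square facing the camera has no spurious minimum for weights in $[0.1,1]$, yet has one at every large weight. These minima leave the image as the weight grows, but a depth barrier keeps one in view. Without a barrier, and with current and desired features within radius $b$, any weight above $n(1+b^2)\sqrt{1+14b^2+25b^4}$ excludes spurious minima, whatever the target and its depths. This is optimal within a factor of 7 for $n\ge5$, and the optimal threshold tends to $n-1$ as $b\to0$.

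## I. Introduction

Image-based visual servoing (IBVS) descends an image error and can stop at a wrong pose [4], [5]. The pose error used in position-based servoing has a single minimum. A weighted sum of the two errors is therefore expected to lose its spurious minima once the pose weight $\rho$ is large enough.

Abdul Hafez [1] made this precise for a smooth hybrid cost. On a visible region with a positive depth floor, no spurious minimum survives above an explicit weight. In 496 random geometries, all the minima that were found came from IBVS minima. The closed-form threshold, however, depends on the target and diverges as the depth floor is lowered. This leaves a question that the intuition above conceals: *can the pose weight be too large, and can a safe weight be chosen before the target is known?*

We answer both parts. The pose term has one minimum among all poses, but it can have others among the poses that keep the target in front of the camera. At large weights the image term acts as a barrier for this constraint, and the camera can come to rest against the back of the target. The contributions are:

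1. *Classification at large weights* (Section IV). For targets satisfying Assumption 1, we locate all local minima at large weights, with no depth floor and no image border. They lie at the *trapping facets* of the convex hull, whose maximal number is $2n-5$.
2. *Minima created by the pose term* (Section V). A small square can be free of spurious minima on any prescribed compact interval of positive weights and have one at all large weights. For a small centred rectangle, the barrier law of [1] has a visible spurious minimum at all large weights.
3. *A depth-free threshold* (Section VI). Without the barrier, a weight depending only on $n$ and the image radius $b$ removes all visible spurious minima. The best such weight has order $n(1+b^2)^2$ for $n\ge5$, and tends to $n-1$ as $b\to0$ for $n\ge3$.

Every spurious minimum that we construct views the target from its far side. Section VII discusses this limitation.

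## II. Related Work

*Equilibria of visual servoing.* Chaumette [4] exhibited local minima of IBVS, and Colotti et al. [5] computed all equilibria for particular targets. Nondegenerate IBVS minima persist at small pose weights [2], [3]. For a different, nonsmooth rotation error, [2] also reports a numerically observed minimum in a narrow window near $\rho=2.6\times10^{-3}$. We know of no earlier result on minima that persist as $\rho\to\infty$.

*Weight thresholds.* The closest results are Theorem 1 and Proposition 5 of [1]. We reuse the test along the rotation axis from [1, Lemma 4], and add an identity that removes the depths from the bound. The lower bounds in [1] are folds of individual targets, the largest being $0.86$.

*Barriers and resting polyhedra.* Passing from penalised minima to Lagrange multipliers is classical [6]. Here it needs an extra argument, because the image term can stay bounded as the camera approaches an object point. Our facet test resembles the test for a stable face of a heavy polyhedron [7], with a centre of mass that depends on the facet. The extremal example uses the paraboloid lifting of power diagrams [8]. Its use of a circle packing is modelled on Koebe polyhedra [9].

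## III. The Cost and Its Equilibria

This section fixes notation and bounds the critical points on the whole configuration space.

### A. Setting

The target consists of $n\ge3$ distinct points $P_j=Z_j^*(s_j^*,1)$, $Z_j^*>0$, in the desired camera frame. Let $k=(0,0,1)$. At the pose $(T,R)$ put
$$p_j=R^\top(P_j-T)=Z_j(s_j,1),\qquad e_j=s_j-s_j^*.$$
On $M=\{Z_j>0\text{ for all }j\}$, the cost of [1] is
$$E_\rho=J+\rho U,\qquad J=\tfrac12\sum_j|e_j|^2,\qquad U=\frac{|T|^2}{2\bar Z^2}+1-\cos\theta ,$$
where $R=\mathrm{Exp}(\theta u)$, $\theta\in[0,\pi]$, and $\bar Z$ is the mean desired depth. The cost is scale invariant, so we take $\bar Z=1$ unless stated otherwise.

The hybrid law is a gradient flow of $E_\rho$ for a Riemannian metric, and the goal $(0,I)$ is a nondegenerate minimum [1, Props. 1, 2]. Any other local minimum is called *spurious*.

Along $R\,\mathrm{Exp}(t\omega)$ with $|\omega|=1$, the first two derivatives of $1-\cos\theta$ are [1, Lemma 2]
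$$\sin\theta\,u\cdot\omega,\qquad \tfrac12\big[1+\cos\theta-(1-\cos\theta)(u\cdot\omega)^2\big].\tag{1}$$

Let $\nu=-Rk$ be the backward direction of the camera, so that $Z_j=\nu\cdot(T-P_j)$. The *focal plane* is the plane of zero depth. Rodrigues' formula gives
$$1+\nu_z=(1-\cos\theta)(1-u_z^2)\le1-\cos\theta.\tag{2}$$
We call $R$ a *tilt* if equality holds. A tilt satisfies $\sin\theta\,u=\nu\times k$. Each $\nu\ne k$ belongs to exactly one tilt, which depends analytically on $\nu$. For $\nu=k$ the tilts form a circle of half-turns.

### B. Force and torque balance

The gradient of $\frac12|e_j|^2$ with respect to $p_j$ is $f_j=Z_j^{-1}(e_j,-e_j\cdot s_j)$. For $w\in\mathbb R^2$,
$$f_j\cdot(w,1)=-e_j\cdot(s_j-w)/Z_j,\qquad\text{so}\quad f_j\cdot p_j=0.\tag{3}$$
A twist $(v,\omega)$ gives $\dot p_j=-v-\omega\times p_j$. Hence a pose is critical exactly when
$$\sum_jf_j=\rho R^\top T,\qquad \sum_jp_j\times f_j=\rho\sin\theta\,u.\tag{4}$$

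Let $d=\min_{j\ne l}|P_j-P_l|$ and $D=\max_{j,l}|s_j^*-s_l^*|$.

**Lemma 1 (A priori bounds).** *Suppose that all $|P_j|$, all $|s_j^*|$, $D^2/d$ and $1/\rho$ are at most $B$. There is $C=C(n,B)$ such that at every critical point, with $P_i$ a point nearest to the camera,*
$$\frac12\sum_j\frac{|e_j|^2}{Z_j}\le-\rho\,(s_i^*,1)\cdot R^\top T+C\frac{D^2}{d},\qquad |T|\le C.\tag{5}$$

*Proof.* By (3) and (4),
$$\sum_j e_j\cdot(s_j-s_i^*)/Z_j=-\rho\,(s_i^*,1)\cdot R^\top T.$$
The numerator is at least $\frac12|e_j|^2$ if $j=i$ or $|e_j|\ge2D$. Otherwise it is at least $\frac12|e_j|^2-\frac12D^2$, and then $|s_j|\le5B$ and $|p_j|\ge d/2$ give $Z_j\ge d/C$. This proves the first bound.

Since $f_j\cdot p_j=0$, we also have $\rho|T|^2=\sum_jf_j\cdot R^\top P_j\le B\sum_j|f_j|$. If $|T|\ge B+1$, then $|p_j|\ge1$, so either $|e_j|\ge1$ or $Z_j\ge1/C$. In both cases $|f_j|\le C(1+|e_j|^2/Z_j)$. Thus $\rho|T|^2\le C(1+\rho|T|)$, which bounds $T$. ∎

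## IV. Local Minima at Large Weights

### A. Trapping facets

For a unit vector $\nu$ let $h(\nu)=\max_j\nu\cdot P_j$. A *rear facet* is a two-dimensional face $F$ of the target's convex hull whose outer unit normal $\nu$ has $h=h(\nu)>0$. A noncollinear planar target whose plane misses the origin has one rear facet.

The *load point* $Q$ of $F$ is the orthogonal projection of $-k/h$ onto the plane of $F$. Equivalently,
$$hQ+k=(h^2+\nu_z)\,\nu.\tag{6}$$
We call $F$ a **trapping facet** if $Q$ lies in its relative interior. Whenever a point $Q$ of the hull satisfies (6) with $h>0$, the inequality $Q_z>0$ gives
$$h^2\nu_z>1-\nu_z^2,\qquad\text{and in particular }\nu_z>0.\tag{7}$$

Let $X_F$ be the set of poses with $T=h\nu$ and $R$ a tilt with $Rk=-\nu$. At these poses the focal plane lies on $F$ and the camera looks back. The set $X_F$ is one pose if $\nu\ne k$, and a circle if $\nu=k$.

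To treat barriers at the same time, let $z\ge0$ be a depth floor. Define $Q^z$ as the projection of $-k/(h+z)$ onto the plane of $F$, and define $X_F^z$ like $X_F$ but with $T=(h+z)\nu$.

**Lemma 2 (Trap).** *Let $Q^z$ lie in the relative interior of a rear facet $F$. Let $\Omega$ be an open set of poses on which all depths exceed $z$, with $\overline\Omega\cap X_F^z\neq\emptyset$. Let $W\ge0$ be continuous on $\Omega$ and tend to infinity at every boundary point of $\Omega$ near $X_F^z$.*

*Then every small compact neighbourhood $\mathcal N$ of $X_F^z$ contains a nonempty open set $\mathcal B\subset\Omega$ such that, for all large $\rho$:*

1. *$W+\rho U$ has a local minimum in $\mathcal N\cap\Omega$;*
2. *every path in $\Omega$ that starts in $\mathcal B$ and does not increase $W+\rho U$ stays in a compact subset of $\mathcal N\cap\Omega$.*

*Proof.* Consider a pose of $\overline\Omega$ near $X_F^z$, with backward direction $\nu'$. The depth constraints give $\nu'\cdot T\ge h(\nu')+z$. By (2),
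$$U\ge V(\nu'):=\tfrac12\big(h(\nu')+z\big)^2+1+\nu'_z ,$$
with equality only if $T=(h(\nu')+z)\nu'$ and $R$ is a tilt.

The facet contains a disc of some radius $c>0$ about $Q^z$, so $h(\nu')\ge Q^z\cdot\nu'+c|\nu'\times\nu|$. With $\Delta=\nu'-\nu$,
$$V(\nu')-V(\nu)\ge\big((h+z)Q^z+k\big)\cdot\Delta+c(h+z)|\Delta|-O(|\Delta|^2).$$
The first term is a multiple of $\nu\cdot\Delta=-|\Delta|^2/2$. Hence $U>V(\nu)$ on $(\mathcal N\cap\overline\Omega)\setminus X_F^z$. By compactness, $U\ge V(\nu)+2\gamma$ on $\partial\mathcal N\cap\overline\Omega$ for some $\gamma>0$.

Choose a ball $\mathcal B$, with closure in $\mathcal N\cap\Omega$, on which $U\le V(\nu)+\gamma$. For $\rho>\sup_{\mathcal B}W/\gamma$, the set
$$\{x\in\mathcal N\cap\Omega:\ (W+\rho U)(x)\le\textstyle\sup_{\mathcal B}(W+\rho U)\}$$
is compact and misses $\partial\mathcal N$. Both claims follow. ∎

### B. Classification

**Assumption 1.** (a) No $P_i$ lies on the desired optical axis, and $P_i\cdot(P_j-P_i)\ne0$ for $i\ne j$. (b) No rear facet has its load point on its relative boundary.

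**Theorem 1 (Large-weight minima).** *Under Assumption 1, for every small $\varepsilon>0$ the following hold for all sufficiently large $\rho$.*

1. *Every spurious minimum in $M$ lies within $\varepsilon$ of $X_F$ for some trapping facet $F$.*
2. *Every trapping facet has such a minimum. It also has a nonempty open set of starts, independent of $\rho$, from which the hybrid law stays within $\varepsilon$ of $X_F$ for all time.*
3. *At these minima the points of $F$ have $Z_j\asymp\rho^{-1/3}$ and $|s_j|\asymp\rho^{1/3}$.*
4. *If a trapping facet is not parallel to the desired image plane, its minimum is unique and nondegenerate.*

*Proof.* For a trapping facet, $h\nu$ is not an object point, by Assumption 1(a). So $J$ tends to infinity at the boundary of $M$ near $X_F$. Lemma 2 with $z=0$, $\Omega=M$ and $W=J$ proves item 2.

For the other items, take any sequence of spurious minima with $\rho\to\infty$. It suffices to establish the claims along a subsequence. By Lemma 1 we may assume that the poses converge, that the nearest point $P_i$ is fixed, and that the limits
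$$\lambda_j=\lim\frac{|e_j|^2}{\rho Z_j}\in[0,\infty)$$
exist. Note that $\lambda_j=0$ unless $Z_j\to0$.

*Step 1: the forces become normal to the focal plane.* The $p_j$ are bounded and $1/Z_j=\sqrt{1+|s_j|^2}/|p_j|$. So (5) gives
$$|s_j|=O(\rho^{1/3})\ \text{ for all }j,\qquad 1/Z_j=O(\rho^{1/3})\ \text{ for }j\ne i.\tag{8}$$
Thus $|e_j|/Z_j=o(\rho)$ for $j\ne i$. By (5), the same holds for $j=i$ if $|e_i|\to\infty$.

Suppose instead that $e_i$ is bounded. Translate the camera so that every $p_j$ has velocity $(w,1)$, where $w=s_i+e_i$. Point $j$ contributes
$$\big(|w-s_j|^2-2e_j\cdot(w-s_j)\big)/Z_j^2$$
to the second derivative of $E_\rho$. This equals $-|e_i|^2/Z_i^2$ for $j=i$, and is $O(\rho^{4/3})$ otherwise. The pose term contributes $O(\rho)$. Minimality therefore forces $|e_i|/Z_i=O(\rho^{2/3})$.

Since $f_j=Z_j^{-1}(e_j,-e_j\cdot s_j^*)-Z_j^{-1}|e_j|^2k$, we obtain $f_j/\rho\to-\lambda_jk$ for every $j$.

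*Step 2: the limit pose.* Denote the limit by $(T,R)$, and let $\nu=-Rk$. A roll about the optical axis preserves each $|s_j|$, so the first two derivatives of $J$ along it are $O(\rho^{1/3})$. By (1), the limit satisfies
$$u_z\sin\theta=0,\qquad 1+\cos\theta\ge(1-\cos\theta)u_z^2 .$$
Hence $R$ is a tilt. Dividing (4) by $\rho$, passing to the limit and multiplying by $R$ gives
$$T=\Big(\sum_j\lambda_j\Big)\nu,\qquad\Big(\sum_j\lambda_jP_j+k\Big)\times\nu=0.$$

If all $\lambda_j$ vanish, then $T=0$ and $\nu=\pm k$. The depths are nonnegative, so the limit is the goal. This is impossible: $E_\rho/\rho\to U$ in $C^2$ near the goal, so a fixed neighbourhood of it eventually contains no other critical point.

Thus some $\lambda_j$ is positive. The limiting depths are nonnegative and vanish where $\lambda_j>0$, so $\sum_j\lambda_j=h(\nu)=:h>0$. Let $F$ be the face of the hull with outer normal $\nu$. The point $Q=\sum_j\lambda_jP_j/h$ lies in $F$ and satisfies (6).

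The centre $T=h\nu$ is not an object point. If it were, the second part of Assumption 1(a) would give $F=\{T\}$. Then $Q=T$, and (6) would put this point on the optical axis. Consequently (8) holds for $j=i$ as well.

*Step 3: $F$ is a facet.* Suppose that $F$ lies on a line $\Gamma$ in the plane $\nu\cdot x=h$. Rotate the camera rigidly about $\Gamma$ through the angle $t$. Then translate it within its focal plane and roll it, by fixed smooth functions of $t$ that vanish at $t=0$.

Apply this motion to the minima in the sequence. The points of $F$ keep their depths, so by (8) their features and the first two derivatives of those features are $O(\rho^{1/3})$. The other points have depths bounded away from zero. Hence $J''=O(\rho^{2/3})$, and $U''\ge0$ at the limit pose.

Starting from the limit pose, the focal plane contains $Q$ and has normal $\nu(t)=\nu\cos t+\mu\sin t$, for a unit vector $\mu\perp\nu$. Choose the translation so that $T(t)=(Q\cdot\nu(t))\nu(t)$. By (6), $\frac12|T(t)|^2$ has second derivative $\mu_z^2/h^2-h^2$ at $t=0$.

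If $\nu\ne k$, choose the roll so that $R(t)$ remains a tilt. Then (7) and $\mu_z^2\le1-\nu_z^2$ give
$$U''=\mu_z^2/h^2-h^2-\nu_z<-h^2 .$$
If $\nu=k$, then $\mu_z=0$ and $1-\cos\theta$ is maximal at $t=0$, so $U''\le-h^2$. Both cases contradict $U''\ge0$. Hence $F$ is a facet, and it is trapping by Assumption 1(b). This proves item 1.

*Step 4: rates.* In the rest of the proof, $j$ runs over the points of $F$. We have $Z_j|e_j|\to d_j:=|P_j-h\nu|>0$, so $\lambda_j=\lim d_j^2/(\rho Z_j^3)$. Thus $Z_j=O(\rho^{-1/3})$ whenever $\lambda_j>0$.

Since $Q$ is interior to $F$, it is a convex combination $\sum\beta_jP_j$ with all $\beta_j>0$. Depth is an affine function of the point, so
$$\sum\beta_jZ_j=\sum(\lambda_j/h)Z_j=O(\rho^{-1/3}).$$
Together with (8), this proves item 3.

*Step 5: uniqueness.* Let $\nu\ne k$. Near $X_F$, write the focal plane as $\nu'\cdot x=h'$. The depths $w\in\mathbb R^3$ of three noncollinear points of $F$ are analytic coordinates for this plane, and each $Z_j$ is a linear form $\ell_j(w)$.

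Complete the chart with the offset $(y_1,y_2)$ of the centre from $h'\nu'$ and the roll $y_3$ relative to the tilt. Then
$$U(y,w)=\tfrac12(h'^2+y_1^2+y_2^2)+2-(1-\nu'_z)\cos^2(y_3/2).$$
So $U(\cdot,0)$ has a nondegenerate minimum at $y=0$. At that pose, (6) gives
$$dU=h\,(dh'-Q\cdot d\nu')=h\sum\beta_j\,d\ell_j .$$

Put $\delta=\rho^{-1/3}$ and $w=\delta\zeta$. Since $Z_je_j$ is analytic in the pose,
$$E_\rho/\rho=U(y,0)+\delta\,\Psi(y,\zeta,\delta),\qquad
\Psi(0,\zeta,0)=\sum\Big(h\beta_j\ell_j(\zeta)+\frac{d_j^2}{2\ell_j(\zeta)^2}\Big).$$
Here $\Psi$ is analytic near $y=0$, $\delta=0$, for $\zeta$ in the cone where all $\ell_j>0$. The last sum has a positive definite Hessian and compact sublevel sets in this cone. It therefore has a single critical point $\zeta^\circ$.

For $\delta>0$ the critical-point equations are $U_y(y,0)+\delta\Psi_y=0$ and $\Psi_\zeta=0$. Their Jacobian at $(0,\zeta^\circ,0)$ is block triangular and invertible, so they have a locally unique branch of solutions. By Step 4, our minima keep $\zeta$ in a compact subset of the cone. Hence $\zeta\to\zeta^\circ$, and they eventually lie on this branch.

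On the branch, the Hessian of $E_\rho/\rho$ is
$$\begin{pmatrix}U_{yy}+O(\delta)&O(\delta)\\O(\delta)&\delta\,\Psi_{\zeta\zeta}\end{pmatrix},$$
which is positive definite for small $\delta$. This proves item 4. ∎

### C. The number of minima

**Proposition 1 (Sharp count).** *A target has at most $2n-5$ trapping facets. For each $n\ge3$, some target has exactly $2n-5$ spurious minima, all nondegenerate, at every large weight.*

*Proof.* A planar target has at most one rear facet. A solid hull has at most $2n-4$ facets by Euler's formula. At least one of them has $\nu_z<0$, and it is not trapping by (7).

For the example, start with three mutually tangent discs. Repeatedly inscribe a disc in a bounded gap until there are $n$ discs, with centres $c_j$ and radii $r_j$. The centres divide the first triangle into $2n-5$ triangles. Each is spanned by three mutually tangent discs, and its interior meets no other disc.

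Let such a triangle have incentre $o$ and inradius $r$. Its incircle touches the sides at the points where the discs touch. So $|o-c_j|^2-r_j^2=r^2$ for its three discs, while $|o-c_j|\ge r+r_j$ for the others. With $w_j=|c_j|^2-r_j^2$, this gives
$$w_j\ge2\,o\cdot c_j+r^2-|o|^2,$$
with equality exactly at the three vertices.

Let $\bar w$ be the mean of the $w_j$, and for small $a>0$ put
$$P_j=\big(ac_j,\ 1-a^2(w_j-\bar w)/4\big).$$
Each triangle lifts to a facet with outer normal proportional to $(ao/2,1)$ and $h=1+O(a^2)$. By (6), its load point has lateral coordinates $ao+O(a^3)$, so the facet is trapping. For $n\ge4$ the one remaining facet has $h<0$. Thus Assumption 1(b) holds.

Finally, choose the position of the packing so that no $c_j$ and no $o$ is zero, and so that all the numbers
$$\lim_{a\to0}a^{-2}P_i\cdot(P_j-P_i)=c_i\cdot(c_j-c_i)-(w_j-w_i)/4,\qquad i\ne j,$$
are nonzero. A generic translation achieves this, since translation by $v$ adds $v\cdot(c_j-c_i)/2$. Theorem 1 now applies. ∎

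### D. Two published targets

Both targets used in [3] satisfy Assumption 1, and they behave in opposite ways.

The rectangle $(\pm0.55,\pm0.40,2.40)$ has its load point at its centre. It has a spurious minimum at every large weight.

Case 1a of [5], as listed in [3], has the points
$$(0.66,-0.43,2.49),\quad(1.66,-0.43,2.49),\quad(1.28,-0.81,2.49),\quad(0.97,-1.31,2.18).$$
By (6) and (7), a load point in this hull requires $\nu_x>0>\nu_y$. The two facets containing $P_1P_2$ have $\nu_x=0$, and the facet $P_1P_3P_4$ has $0.62\nu_x=0.38\nu_y$. The last facet has $\nu_z\approx0.40$ and $h\approx0.97\bar Z$, which violates (7). At large weights the goal is therefore the only local minimum on all of $M$.

## V. Minima Created by the Pose Term

The minima of Theorem 1 can appear after a range of weights in which there is no spurious minimum at all.

### A. Safe weights followed by unsafe ones

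**Proposition 2 (Small targets).** *Fix distinct noncollinear points $q_j\in\mathbb R^3$ with $\sum_jq_j=0$, and a compact interval $\mathcal I\subset(0,\infty)$. For all small $a>0$, the target $P_j=k+aq_j$ has no spurious minimum in $M$ at any $\rho\in\mathcal I$.*

*Proof.* Otherwise take spurious minima with $a\to0$. Lemma 1 applies with $D^2/d=O(a)$, so we may assume that the weights and the poses converge. It gives $|e_j|^2\le CZ_j$, and $k\cdot R^\top T\le0$ in the limit. In particular the $s_j$ are bounded.

The depths differ from each other by $O(a)$. If they were $O(a)$ along a subsequence, all lateral coordinates $Z_js_j$ would be $o(a)$, and the $q_j$ would be collinear. Hence $a/Z_j\to0$.

Put $p=R^\top(k-T)$, so that $p_j=p+aR^\top q_j$. By (3) and (4),
$$\rho\,p\cdot R^\top T=-a\sum_jf_j\cdot R^\top q_j\to0 .$$
Thus $k\cdot T=|T|^2$ in the limit.

Now vary the pose as $(k-R'p,R')$, with $p$ fixed. The first two derivatives of $J$ in $R'$ are $O(\max_ja/Z_j)$. So the limit $R$ is a critical point of $R'\mapsto U(k-R'p,R')$ with positive semidefinite Hessian.

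This function is affine in the entries of $R'$, so along each curve $R\,\mathrm{Exp}(t\omega)$ it is a constant plus a sinusoid. It follows that $R$ is a global minimiser, a familiar property of trace functions on rotations. Comparison with $R'=I$ gives
$$1-|T|^2+\cos\theta=k\cdot Rp+\cos\theta\ge1+k\cdot p .$$
But $k\cdot p\ge k\cdot Rk\ge\cos\theta$, so $T=0$. Then $\cos\theta\ge k\cdot p\ge0$, because $k\cdot p$ is a limit of depths. Criticality at $T=0$ gives $\sin\theta=0$, so the limit is the goal.

Near the goal, the costs converge in $C^2$ to the cost of $n$ coincident points at $k$, whose Hessian there is positive definite. So a fixed neighbourhood of the goal eventually contains no other critical point, a contradiction. ∎

**Corollary 1.** *Given a compact interval $\mathcal I\subset(0,\infty)$, every sufficiently small square $(\pm a,\pm a,1)$ has no spurious minimum for $\rho\in\mathcal I$, and has one for all large $\rho$.*

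*Proof.* The square satisfies Assumption 1, and its load point is its centre. Apply Proposition 2 and Theorem 1. ∎

### B. A barrier keeps the trap in view

The barrier law of [1, Sec. IX] is defined on
$$K=\{|x_j|<X,\ |y_j|<Y,\ Z_j>z_{\min}\ \text{ for all }j\},$$
where $s_j=(x_j,y_j)$ and $0<z_{\min}<1$. It is a gradient flow of $E_\rho$ plus a nonnegative term that is independent of $\rho$ and tends to infinity on $\partial K$.

**Corollary 2.** *Let the target be $(\pm a_1,\pm a_2,1)$ with $0<a_1<z_{\min}X$ and $0<a_2<z_{\min}Y$. For all large $\rho$, the barrier cost has a spurious minimum in $K$. There is also a nonempty open set of starts, independent of $\rho$, from which the barrier law does not converge to the goal.*

*Proof.* The pose $T=(1+z_{\min})k$, $R=\mathrm{diag}(-1,1,-1)$ belongs to $X_F^{z_{\min}}$. Its features are $(\pm a_1,\pm a_2)/z_{\min}$, so it lies in $\overline K$. Apply Lemma 2 with $\Omega=K$ and $W$ equal to $J$ plus the barrier. ∎

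The hypotheses hold for the rectangle of Section IV-D with the parameters of [1]: $z_{\min}=0.25$, $X=400/330$ and $Y=300/330$.

## VI. A Depth-Free Threshold

We return to the cost without a barrier. Call a pose of $M$ *visible* if $|s_j|\le b$ for all $j$, and assume that the goal is visible. For a rectangular image, $b$ is the half-diagonal. Assumption 1 is not needed in this section.

### A. One weight for every target

Put
$$A_1=2b(1+b^2),\qquad A_2=(1+b^2)(1+5b^2),$$
$$\kappa(b)=\sqrt{A_1^2+A_2^2}=(1+b^2)\sqrt{1+14b^2+25b^4}.$$

**Theorem 2 (Depth-free threshold).** *For every target with a visible goal:*

1. *if $\rho>nb(1+b^2)$, the goal is the only visible critical point with $\theta\le\pi/2$;*
2. *if $\rho>n\kappa(b)$, the Hessian has a negative eigenvalue at every visible critical point other than the goal.*

*Proof.* (1) We evaluate $\sum_jf_j\cdot P_j$ in two ways. By (3), it equals $-\sum_j(Z_j^*/Z_j)|e_j|^2$. Alternatively, substitute
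$$P_j=T+\cos\theta\,p_j+\sin\theta\,u\times p_j+(1-\cos\theta)(u\cdot p_j)u$$
and use (4). This gives, at every critical point,
$$\sum_j\frac{Z_j^*}{Z_j}|e_j|^2+\rho\,T^\top RT+(1-\cos\theta)\Big[\rho(1+\cos\theta)+\sum_j(u\cdot f_j)(u\cdot p_j)\Big]=0.\tag{9}$$

At a visible pose, $|f_j||p_j|\le|e_j|(1+|s_j|^2)\le A_1$. Since $f_j\perp p_j$, we get $|(u\cdot f_j)(u\cdot p_j)|\le A_1/2$. For $\theta\le\pi/2$ the bracket in (9) is therefore positive, and $T^\top RT\ge\cos\theta\,|T|^2\ge0$. Hence $\theta=0$, and then $T=0$.

(2) Since $\kappa\ge A_1$, item 1 lets us assume $\theta>\pi/2$. Regard $J_j=\frac12|e_j|^2$ as a function of the bearing $p_j/|p_j|$ on the unit sphere. Its gradient has norm $|f_j||p_j|\le A_1$.

Along a great circle at unit speed, $|\dot s_j|\le1+b^2$ and $\ddot s_j=-2(\dot Z_j/Z_j)\dot s_j$, with $|\dot Z_j/Z_j|\le b$. So the spherical Hessian of $J_j$ is at most
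$$(1+b^2)^2+4b^2(1+b^2)=A_2 .$$

Rotate the camera about $u$ with $T$ fixed. A bearing at angle $\chi_j$ from $u$ has speed $\sin\chi_j$. Its geodesic acceleration is orthogonal to its velocity and has size $\sin\chi_j|\cos\chi_j|$. Let $g_1,g_2$ be the components of the gradient in these two directions. Then
$$|J_j'|\le|g_1|,\qquad J_j''\le A_2\sin^2\chi_j+|g_2|\sin\chi_j|\cos\chi_j|\le\sqrt{A_2^2+g_2^2}.\tag{10}$$
So the plane vector $(J_j',\max\{J_j'',0\})$ has length at most $\kappa(b)$.

Criticality gives $\sum_jJ_j'=-\rho\sin\theta$. If the Hessian had no negative eigenvalue, we would also have $\sum_jJ_j''\ge\rho|\cos\theta|$. The triangle inequality would then give $\rho\le n\kappa(b)$. ∎

For four points and a square image of half-width $0.5$, the threshold is below $22.7$. For the same image bounds and a depth floor of $0.25$, the first closed-form constant of [1, Prop. 5] is already about $29.8/\varepsilon$, with $\varepsilon<1$.

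### B. How much weight is necessary

Let $\rho^*(n,b)$ be the supremum of the weights at which some $n$-point target with a visible goal has a visible spurious minimum.

**Theorem 3 (Worst-case weight).** *Let $n\ge3$, $b>0$ and $N=4\lfloor(n-1)/4\rfloor$. Then*
$$n-1+N\big(\tfrac52b^2+\tfrac32b^4\big)\ \le\ \rho^*(n,b)\ \le\ n\kappa(b),\qquad \lim_{b\to0}\rho^*(n,b)=n-1 .$$
*At each positive weight below the lower bound, a nonempty open set of targets has a nondegenerate visible spurious minimum.*

For $n\ge5$ we have $N\ge n/2$ and $\kappa(b)\le\frac{10}3(1+b^2)(1+\frac32b^2)$. The two bounds then differ by a factor of at most $20/3$.

*Proof.* The upper bound is Theorem 2.

*Step 1: a target with an apex.* Fix $\rho$ below the lower bound, and let $m=n-1$. Choose $m$ image points $(x_j,y_j)$ as follows, with $0\le x<y$ and $x^2+y^2<b^2$.

- If $m\ge4$, take $N/4$ copies of the four points $(\pm x,\pm y)$.
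- If $m\le3$, take the two points $(0,\pm y)$.
- Put any remaining points at $(0,0)$.

Sums in Steps 1 and 2 run over these $m$ points. Let $S_x=\sum x_j^2$ and $S_y=\sum y_j^2$, so that $S_x<S_y$. We can arrange that
$$4S_x<\rho<\sum(1+5x_j^2+6x_j^4).\tag{11}$$
Indeed, if $\rho<m$, take $x=0$. Otherwise take $x^2<b^2/2$ so that the right side exceeds $\rho$ by less than 1.

Place the camera at $T=k$, $R=\mathrm{diag}(-1,1,-1)$. Define the target by $p_j=t(x_j,y_j,1)$ for $j\le m$, and by an apex $p_n=\eta k$, where $0<t,\eta<\frac12$. Here $\bar Z=1-(mt+\eta)/n$ is not normalised. With $\tau=t/(1-t)<1$,
$$s_j^*=\tau(-x_j,y_j),\qquad e_j=\big((1+\tau)x_j,(1-\tau)y_j\big),\qquad s_n=s_n^*=0.$$
Both images lie strictly within radius $b$.

The reflections $S=\mathrm{diag}(-1,1,1)$ and $S=\mathrm{diag}(1,-1,1)$ permute the target points. In the chart $(k+Rv,R\,\mathrm{Exp}\,\omega)$ they act by $(v,\omega)\mapsto(Sv,-S\omega)$ and preserve the cost. So only the $v_3$ component of the gradient can be nonzero. It vanishes when
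$$\rho=\bar Z^2\big[(1+\tau)S_x+(1-\tau)S_y\big]/t .$$
The right side tends to infinity as $t\to0$, and is at most $4S_x$ at $t=\frac12$. By (11) there is a solution $t$, in a compact subinterval of $(0,\frac12)$ that does not depend on $\eta$.

*Step 2: the Hessian.* The apex contributes $\sigma_1^2+\sigma_2^2$, where $\sigma_1=v_1/\eta+\omega_2$ and $\sigma_2=v_2/\eta-\omega_1$. The Hessian $H'$ of the other terms is bounded as $\eta\to0$. In the variables $(\sigma,v_3,\omega)$, the full Hessian is therefore
$$|\sigma|^2+H'|_{v_1=v_2=0}+O(\eta).$$

The variables $v_3,\omega_1,\omega_2,\omega_3$ have four different sign patterns under the two reflections, so the restricted form is diagonal. Its entries are
$$\begin{aligned}
v_3:&\quad t^{-2}\sum(|s_j|^2+2e_j\cdot s_j)+\rho/\bar Z^2,\\
\omega_3:&\quad \tau(S_y-S_x),\\
\omega_1:&\quad \sum\big[(1+y_j^2)^2+x_j^2y_j^2+2(1-\tau)y_j^2(1+y_j^2)+(1+\tau)x_j^2(1+2y_j^2)\big],\\
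\omega_2:&\quad \sum\big[(1+x_j^2)^2+x_j^2y_j^2+2(1+\tau)x_j^2(1+x_j^2)+(1-\tau)y_j^2(1+2x_j^2)\big]-\rho .
\end{aligned}$$
For example, a unit rotation $\omega_2$ gives $\dot s=-(1+x^2,\,xy)$ and $\ddot s=(2x(1+x^2),\,y(1+2x^2))$.

The first three entries are positive. Since $y_j^2\ge x_j^2$, the last is at least $\sum(1+5x_j^2+6x_j^4)-\rho>0$. These bounds are uniform in $\eta$, so the pose is a nondegenerate minimum for small $\eta$. It persists under all small changes of the target, including changes that separate coincident points.

*Step 3: the limit.* Suppose that there are visible spurious minima with $b\to0$ and $\rho\to\rho_\infty\in(n-1,n]$. Theorem 2(1) gives $\theta>\pi/2$, and (4) gives $\rho\sin\theta\le nA_1$. Hence $\theta\to\pi$.

By (10), $\rho\le n(1-u_z^2)+o(1)$, so $u_z^2<1/3$ eventually. Therefore $k\cdot Rk\le-1/3+o(1)$.

Let $P_1$ have the smallest current depth. The directions of $P_1$ and $Rp_1$ are within an angle $b$ of $k$ and $Rk$, respectively. So $P_1\cdot Rp_1\le0$ eventually, and $|T|=|P_1-Rp_1|\ge|P_1|$. By (4), $\rho|T|\le nA_1/Z_1$. It follows that $|P_1||p_1|\to0$.

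Now orbit about $P_1$:
$$R(t)=R\,\mathrm{Exp}(tu),\qquad T(t)=P_1-R(t)p_1 .$$
Along this curve $U''\le\cos\theta+|P_1||p_1|\to-1$, and
$$p_j(t)=p_1+\mathrm{Exp}(-tu)(p_j-p_1).$$
The first feature does not move. For the others, $|p_j-p_1|/Z_j\le1+2b$, so $|\dot s_j|\le1+O(b)$ and $\ddot s_j=O(1)$. Since $|e_j|\le2b$, we get $J''\le n-1+o(1)$. Thus $E_\rho''\le n-1-\rho_\infty+o(1)<0$, which contradicts minimality. ∎

## VII. Discussion

*What is guaranteed.* All the results are proved without computer assistance. Table I lists their scope.

**Table I. Scope of the results.**

| Result | Targets | Poses |
|---|---|---|
| Classification (Thm. 1) | satisfying Assumption 1 | all of $M$, large $\rho$ |
| At most $2n-5$ trapping facets (Prop. 1) | any | not applicable |
| Safe, then unsafe weights (Cor. 1) | small centred squares | all of $M$ |
| Visible barrier trap (Cor. 2) | small centred rectangles | $K$, large $\rho$ |
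| Depth-free threshold (Thms. 2, 3) | any with a visible goal | image radius $b$ |

*The weight.* For every lens and every $n\ge3$, each weight in the design range $0.1\le\rho\le1$ of [2] leaves a visible spurious minimum for an open set of targets. A rule that covers all targets must grow with $n$. Theorem 2 gives such a rule, although it is conservative for typical targets. Corollary 2 shows that no such rule exists for the barrier law. These minima lie outside the certified regions of [1], which contain no spurious critical point.

*Limitations.* Our minima have rotation errors above $90^\circ$ and view the target from its far side. The model ignores occlusion, as does [1], and an opaque target may hide them. The weight at which Theorem 1 takes effect is not explicit. For a facet parallel to the image plane, we locate the minima but do not count them. The exact value of $\rho^*(n,b)$ at fixed $b$ remains open. Finally, the absence of spurious minima does not prevent a trajectory from losing a feature or reaching an object point.

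## VIII. Conclusion

A large pose weight can create local minima of the smooth hybrid cost. For nondegenerate targets, a projection test on the facets of the convex hull decides whether and where this happens, and at most $2n-5$ facets pass the test. Without a barrier, all spurious minima are outside a bounded image once the weight exceeds a value that depends only on the lens and the number of points. As the field of view narrows, the best such value tends to $n-1$.

## References

[1] A. H. Abdul Hafez, "Convergence of hybrid visual servoing as a gradient flow: Weight thresholds and certified regions of attraction," arXiv:2611.39273, 2026.

[2] A. H. Abdul Hafez, "How a small pose term removes the local minima of image-based visual servoing: A saddle-node analysis of hybrid 2D/3D control," arXiv:2612.15817, 2026.

[3] A. H. Abdul Hafez and S. Alqaraleh, "Keeping features in view: Interval-certified visibility and convergence of hybrid visual servoing under sampled-data control," arXiv:2612.17563, 2026.

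[4] F. Chaumette, "Potential problems of stability and convergence in image-based and position-based visual servoing," in *The Confluence of Vision and Control*, LNCIS 237, Springer, 1998, pp. 66–78.

[5] A. Colotti, J. García Fontán, A. Goldsztejn, S. Briot, F. Chaumette, O. Kermorgant, and M. Safey El Din, "Determination of all stable and unstable equilibria for image-point-based visual servoing," *IEEE Trans. Robot.*, vol. 40, pp. 3406–3424, 2024.

[6] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[7] G. Domokos, F. Kovács, Z. Lángi, K. Regős, and P. T. Varga, "Balancing polyhedra," arXiv:1810.05382, 2018.

[8] F. Aurenhammer, "Power diagrams: Properties, algorithms and applications," *SIAM J. Comput.*, vol. 16, no. 1, pp. 78–96, 1987.

[9] Z. Lángi, "Centering Koebe polyhedra via Möbius transformations," *Groups Geom. Dyn.*, vol. 15, 2021.
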